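# How Hard Is It to Decode Separable Tests?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to find at most $d$ defective items out of $n$ from non-adaptive tests that are only known to be separable. Bshouty, Diab, Kawar and Shahla observed that no polynomial time decoder is known for such tests. They obtained linear time by also requiring that at most $n^{1/d}$ items survive the negative tests.

Under the strong exponential time hypothesis, we show that the exponent $1/d$ cannot be raised. Our main result is that, under a planted clique hypothesis, decoding remains hard for a random defective set. There are separable designs that need time $n^{\Omega(\sqrt d)}$. If separability is only required for exactly $d$ defective items, there are designs with $3d\ln n$ tests and no polynomial time decoder.

We also prove two unconditional upper bounds. After a random permutation of the items, every design with at most $n$ tests that is separable for at most $d$ defective items can be decoded in quasi-polynomial time. With $O(d\log n)$ tests, it can be decoded in polynomial time.

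## 1 Introduction

Group testing goes back to Dorfman's proposal to screen many blood samples by mixing them [7]. It has since been used in DNA screening, file retrieval and multiple-access communication [8]. When the population is large, the time spent interpreting the answers matters as well as the number of tests.

The setting is as follows. The *items* are $[n]=\{1,\dots,n\}$, and an unknown set $I$ of at most $d\le n/2$ items is *defective*. A *test* is a set of items. It is *positive* if it meets $I$ and *negative* otherwise. A non-adaptive algorithm does $m$ tests at once. They form the rows of a *test matrix* $M$, and $T(I,M)$ denotes the vector of answers. A *decoder* receives $M$, $d$ and $T(I,M)$ and has to output $I$. Throughout, $\log=\log_2$, and *polynomial time* means that the exponent does not depend on $d$.

The matrix is *$(I,d)$-separable* if $T(J,M)\ne T(I,M)$ for all $J\neq I$ with $|J|\le d$. An item *survives* if it lies in no negative test. The matrix is *$(I,d)$-disjunct* if only the items of $I$ survive. It is *$d$-separable* or *$d$-disjunct* if it has the corresponding property for all $|I|\le d$.

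A *design* is a distribution over test matrices. We call it *$(d,\delta)$-separable* if, for each $|I|\le d$, the matrix is $(I,d)$-separable with probability at least $1-\delta$. It is *symmetric* if it is invariant under permutations of the items. The random incidence design (RID), whose entries are i.i.d., is symmetric. Any design becomes symmetric, with the same $m$ and $\delta$, when its columns are randomly permuted.

Disjunct tests are decoded in linear time, but separable tests can be fewer. For the latter, Bshouty, Diab, Kawar and Shahla [2] point out that only exhaustive search is known. They note that this is so even in Sebő's setting [19], where $|I|=d$. They therefore define a *semi-disjunct* matrix as an $(I,d)$-separable matrix with at most $n^{1/d}$ survivors, among which exhaustive search takes linear time.

Later work determined the asymptotic number of tests for the usual random designs [3]. Fast decoding of separable matrices was again obtained by adding requirements. Fan et al. [9] introduced strongly separable matrices, and Vorobyev [20] studied $d$-separable matrices with at most $n^{1/d}$ survivors.

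In this paper we ask whether an added requirement is needed. The table gives the answers for constant $\delta$. Its last four rows concern symmetric designs.

| Separable for | Tests | Decoding time | Theorem |
|---|---|---|---|
| all $\lvert I\rvert\le d$ at once, $d$ fixed | $\log^3 n$ | $n^{d-o(1)}$ is needed | 1 |
| each $\lvert I\rvert\le d$, $d$ fixed | $O_d(\log n)$ | $n^{\Omega(\sqrt d)}$ is needed | 2 |
| each $\lvert I\rvert\le d$ | at most $n$ | between $n^{(\log n)^{1/2-o(1)}}$ and $n^{O(\log^2 n)}$ | 2, 5 |
| each $\lvert I\rvert= d$ | $3d\ln n$ | not polynomial | 3 |
| each $\lvert I\rvert\le d$ | $O(d\log n)$ | polynomial | 4 |

Theorem 1 assumes the strong exponential time hypothesis, and Theorems 2 and 3 assume a planted clique hypothesis. The hard designs are built for the purpose, so we prove no lower bound for the RID itself.

There is earlier evidence that related random problems are hard. Coja-Oghlan et al. [6] prove lower bounds for group testing against low-degree polynomials, and Kühnemann, Polak and Rosen [14] conjecture that a planted orthogonal vectors problem is hard. We know of no earlier reduction from a standard average-case assumption to noiseless group testing in which $I$ is uniform and independent of $M$. The obstacle is that a negative test says something about each defective item separately, and the reduction must supply this information without knowing $I$. We handle it with Wyner's coset coding for the wiretap channel [21]. Wiretap coding was used in group testing in [5] for a different purpose, to hide $I$ from an observer who sees only some of the answers.

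Section 2 gives the worst-case lower bound and Section 3 the lower bounds for random defective sets. Section 4 contains the upper bounds, and Section 5 lists open problems. Two routine lemmas are proved in the Appendix.

## 2 $d$-Separable Matrix

In this section we show that, in the worst case, exhaustive search among the survivors is essentially optimal.

The randomized *strong exponential time hypothesis* (SETH) says that for every $\eta>0$ there is $k$ such that no randomized algorithm solves $k$-SAT on $N$ variables in time $O(2^{(1-\eta)N})$. By isolation [4] and sparsification [12], it implies the same statement for formulas with $O_\eta(N)$ clauses and at most one satisfying assignment.

**Theorem 1.** *Assume SETH, and fix $d\ge2$, $1/d<\alpha\le1$ and $\epsilon>0$. No randomized decoder runs in time $O(n^{\alpha d-\epsilon})$ and succeeds with probability $2/3$ on every input in which $M$ is $d$-separable, $m\le\log^3n$, and at most $n^\alpha$ items survive.*

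In particular, linear time decoding is lost if $1/d$ is replaced by any larger constant in the definitions of [2] and [20].

*Proof.* We start from the reduction of Pătraşcu and Williams [16] and then make the matrix separable. Let $\phi$ be a formula as above. Split its variables into $d$ groups of almost equal size. Create an item for each assignment to each group, giving $n_0=\Theta(2^{N/d})$ items.

A *guard* is either the set of all items of one group, or the set of all items that satisfy one clause. A set of at most $d$ items meets every guard if and only if it forms a satisfying assignment.

Let $D$ be a $d$-disjunct matrix on these items with $O(d^2\log n_0)$ rows. It can be built in near-linear time [18]. The tests are the guards and all unions of a guard with a row of $D$. If a set $J$ of at most $d$ items misses some guard, the unions with this guard return $T(J,D)$, which determines $J$. At most one such set meets all the guards. Hence the matrix is $d$-separable.

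Add new items until there are $n=\lceil n_0^{1/\alpha}\rceil$, and test them separately with another $d$-disjunct matrix. The whole matrix is $d$-separable and has $O(N^2)\le\log^3n$ rows for large $N$. If $\phi$ is satisfiable, its satisfying assignment makes all the old tests positive and all the new tests negative, and $n_0\le n^\alpha$ items survive.

Run the decoder on these answers, stop it at its time bound, and check its output. This decides $\phi$ in time
$$\left(2^{N/(\alpha d)}+2^{(1-\epsilon/d)N}\right)\mathrm{poly}(N).$$
Both exponents are below $N$ by a factor that does not depend on $k$, which contradicts SETH. ∎

## 3 $(I,d)$-Separable Matrix

The matrix of Theorem 1 has just one difficult defective set, and a random permutation of the items avoids it. In this section we build designs for which a random defective set is difficult. We use the hypothesis of Manurangsi, Rubinstein and Schramm [15] that planted clique needs time $N^{\Omega(\log N)}$, in the following form.

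**Planted Clique Hypothesis.** *There are $0<\theta<1/2$ and $\gamma>0$ for which no randomized algorithm with running time $O(N^{\gamma\log N})$ does the following for all large $N$. It accepts $G(N,1/2)$ with probability at most $1/3$, and it accepts $G(N,1/2)$ with a planted clique of size $\lceil N^\theta\rceil$ with probability at least $2/3$.*

Below, a decoder for an infinite family of designs has to reach the stated success probability on all large members, for a uniformly random $I$ of size $d$.

**Theorem 2.** *Assume the Planted Clique Hypothesis. There are constants $c>0$ and $d^*$ such that the following holds for every $0<\delta<1$ and every square $d\ge d^*$. There is an infinite family of symmetric $(d,\delta)$-separable designs with*
$$m=(d/\delta)^{O(d)}\log n$$
*tests for which no randomized decoder runs in time $O(n^{c\sqrt d})$ and succeeds with probability $0.7$.*

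*The same lower bound holds for a family with $d=(\log n)^{1-o(1)}$ and $m=n^{o(1)}$.*

We reduce from the *partite clique problem* with parameters $k$ and $b$. Here $x_1,\dots,x_k\in\mathbb F_2^b$ are uniform and independent. For $u<v$ we are given a table $G_{uv}:\mathbb F_2^b\times\mathbb F_2^b\to\mathbb F_2$. All entries are independent uniform bits, except that $G_{uv}(x_u,x_v)=1$. The goal is to find $x$. The following is proved in the Appendix.

**Lemma 1.** *Assume the Planted Clique Hypothesis, and let $k=k(b)\in[5b,7b]$ be efficiently computable. No algorithm solves the partite clique problem for all large $b$ in time $2^{\gamma b^2/2}$ with probability $0.68$.*

The idea is as follows. Each defective item carries shifted copies of two pieces of $x$, and the tests reveal the table entries between these pieces. Using one object for each pair of pieces is usual in parameterized reductions [10]. For separability, the tests must also reveal the differences between copies of the same piece. The tests that do so leak about half of the bits they compare. We therefore encode every copy with a random pad, so that the leaked bits say almost nothing about the copy but determine the pad once the copy is known.

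### 3.1 The Design

Let $t\ge2$ and $b$ be integers, and put
$$d=t^2,\qquad q=\lceil5b/t\rceil,\qquad k=qt,\qquad \ell=qb,$$
$$r=\lceil\sqrt\ell\log\ell\rceil,\qquad \ell'=2\ell+4r,\qquad K=\lceil50d^2/\delta\rceil,\qquad n=K2^{6\ell}.$$
We let $b\to\infty$ with $\delta$ fixed. We take either $t$ fixed or $t=\lfloor b^{2/3}/\log^2b\rfloor$, and the second choice gives $d=(\log n)^{1-o(1)}$. In both cases, for large $b$,
$$d\le\ell/\log^3\ell,\qquad 5b\le k\le7b,\qquad t\ell\le7b^2,\qquad\log n\le7\ell. \tag{1}$$

**Roles, slots and links.** The $d$ *roles* are the pairs $(i,j)\in[t]^2$. Role $(i,j)$ owns two *slots*: $(i,j,1)$ of type $i$, and $(i,j,2)$ of type $j$. Arrange the slots of type $i$ in the cycle
$$(i,1,1),\dots,(i,t,1),(1,i,2),\dots,(t,i,2).$$
The edges of these $t$ cycles are the *links*. There are $2d$ links, and the two ends of each link belong to different roles.

**Items.** An item is a pair consisting of a *color* in $[K]$ and a *label* in $\mathbb F_2^{6\ell}$. When an item plays a role, we read its label as six vectors in $\mathbb F_2^\ell$. For each of the two slots $s$ of the role, there is a *word* $w_s$, and there is a *pad* $\rho_{s,f}$ for each of the two links $f$ at $s$.

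Split $[k]$ into $t$ intervals of length $q$. A word of type $i$ consists of $q$ strings $w_s[u]\in\mathbb F_2^b$, indexed by the $u$ in the $i$th interval.

**Random choices.** The following are chosen uniformly and independently:

- a table $h_{uv}:\mathbb F_2^b\times\mathbb F_2^b\to\mathbb F_2$ for each $1\le u<v\le k$;
- matrices $U_f,V_f\in\mathbb F_2^{\ell'\times\ell}$ and a vector $\beta_f\in\mathbb F_2^{\ell'}$ for each link $f$.

For $u<v$ in intervals $i$ and $j$ respectively, and for an end $s$ of a link $f$, define
$$\chi_{uv}=h_{uv}\big(w_{(i,j,1)}[u],\,w_{(i,j,2)}[v]\big),\qquad y_{s,f}=U_fw_s+V_f\rho_{s,f}.$$
Each of these depends on the label of a single role.

**Tests.** Let $A$ be a set of colors, some of which carry a condition on labels. The test $[A;\text{conditions}]$ contains the items whose color is outside $A$ and the items that violate the condition of their color. It is negative exactly when all defective items have colors in $A$ and obey the conditions. When $|A|=d$, we assign the roles to the colors of $A$ in a fixed order. The tests are:

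1. $[A]$, with no conditions, for every $|A|\le d$.
2. $[A;\ \text{bit } p \text{ of the label of color } a \text{ is }\pi]$, for all $|A|<d$, $a\in A$, $p\in[6\ell]$ and $\pi\in\mathbb F_2$.
3. $[A;\ \chi_{uv}=1]$, for all $|A|=d$ and $u<v$.
4. $[A;\ y_{s,f}[p]=\pi,\ y_{s',f}[p]=\pi+\beta_f[p]]$, for all $|A|=d$, links $f=(s,s')$, $p\in[\ell']$ and $\pi\in\mathbb F_2$.

Finally, the columns are randomly permuted. There are at most $(K+1)^d$ sets $A$, with $O(d\ell)$ tests for each. Thus $m=(d/\delta)^{O(d)}\log n$, which is $n^{o(1)}$ by (1). The matrix can be sampled in time $n^{O(1)}$.

Suppose that $I$ has $d$ distinct colors, so that each role is played by one defective item. For a link $f=(s,s')$ let
$$\Lambda_f=\{p:\ y_{s,f}[p]+y_{s',f}[p]=\beta_f[p]\}.$$
The tests of kind 4 reveal exactly $\Lambda_f$ and the restriction of $y_{s,f}$ to $\Lambda_f$. Since $\beta_f$ is uniform, the sets $\Lambda_f$ are uniform and independent of one another, the labels, the tables and the matrices.

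Call $f$ *good* if

- $\ell+r\le|\Lambda_f|\le\ell+3r$,
- the matrix $[U_f\ V_f]$ has rank $2\ell$, and
- the rows of $V_f$ indexed by $\Lambda_f$ have rank $\ell$.

A uniform binary matrix with $g$ more rows than columns lacks full column rank with probability at most $2^{-g}$. By this and Hoeffding's inequality, $f$ fails to be good with probability at most
$$2e^{-2r^2/\ell'}+2^{-4r}+2^{-r}=o(1/\ell).$$
Hence all links are good with probability $1-o(1)$.

**Lemma 2.** *For large $b$, the design is $(d,\delta)$-separable.*

*Proof.* By symmetry, we may take $I$ uniform among the sets of a given size. Its colors are distinct except with probability at most $d^2/(2K)\le\delta/100$. Assume they are, and let $J$ be a set of at most $d$ items with the same answers.

The color set of $I$ is the smallest $A$ for which $[A]$ is negative, so $J$ has the same color set. If $|I|<d$, the negative tests of kind 2 force every item of $J$ to equal the item of $I$ with its color. Then $J=I$.

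Now let $|I|=d$ and assume that all links are good. The set $J$ also has one item in each role. For every link $f=(s,s')$, the set $\Lambda_f$ determines
$$y_{s,f}+y_{s',f}=U_f(w_s+w_{s'})+V_f(\rho_{s,f}+\rho_{s',f}). \tag{2}$$
It therefore determines $w_s+w_{s'}$. The links connect all slots of one type, so there are $\xi_1,\dots,\xi_k\in\mathbb F_2^b$ such that $J$ has the string $w_s[u]+\xi_u$ wherever $I$ has $w_s[u]$.

Fix $\xi$ with exactly $g\ge1$ nonzero strings. The shift changes the entry that is read in at least $g(k-1)/2$ tables. So it preserves all the $\chi_{uv}$ with probability at most $2^{-g(k-1)/2}$. The probability that some nonzero $\xi$ preserves them is at most
$$\sum_{g\ge1}\left(k\,2^b\,2^{-(k-1)/2}\right)^g=o(1).$$
Outside this event, the tests of kind 3 force $I$ and $J$ to have the same words. The answers determine both $y_{s,f}$ and $y_{s',f}$ on $\Lambda_f$, where $V_f$ has rank $\ell$. So the pads agree too, and $J=I$. ∎

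### 3.2 The Reduction

**Lemma 3.** *If the design has a decoder with running time $\tau$ and success probability $0.7$, then the partite clique problem can be solved in time $2^{6dr}(\tau+n^{O(1)})$ with probability $0.69-o(1)$.*

*Proof.* Call the *real experiment* the choice of $(M,I)$ conditioned on $I$ having $d$ distinct colors. In it, the color set is uniform, the labels are uniform and independent, and the decoder succeeds with probability at least $0.69$. Given the tables $G_{uv}$, we generate this experiment in such a way that $I$ depends on the unknown $x$. First choose the color set $A$ and the column permutation uniformly.

*Words and tables.* Choose a uniform $\Delta_s\in\mathbb F_2^\ell$ for each slot, and a uniform bit $z_{uv}$ for each $u<v$. The words of $I$, which we do not know, are defined by
$$w_s[u]=x_u+\Delta_s[u].$$
For $u<v$ in intervals $i$ and $j$, define $h_{uv}$ by
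$$h_{uv}\big(a+\Delta_{(i,j,1)}[u],\ a'+\Delta_{(i,j,2)}[v]\big)=G_{uv}(a,a')+1+z_{uv}\qquad(a,a'\in\mathbb F_2^b).$$
Given $x$, the words are uniform and independent. Given $x$ and the $\Delta_s$, the entry of $h_{uv}$ at the planted pair is $z_{uv}$, and the other entries are uniform bits independent of it and of each other. So the words and tables have the same joint distribution as in the real experiment, and $\chi_{uv}=z_{uv}$.

*Links.* Choose $U_f$, $V_f$ and $\Lambda_f$ uniformly, and give up if some link is not good. Otherwise, fix a set $\Lambda'_f\subseteq\Lambda_f$ of $\ell$ rows on which $V_f$ is invertible. For both ends $s$ of $f$, choose the restriction of $y_{s,f}$ to $\Lambda_f'$ uniformly.

For any fixed word, these restrictions correspond bijectively to the pads. We have therefore defined uniform independent pads, which again we do not know. Let $\beta_f$ be the vector that agrees with $y_{s,f}+y_{s',f}$ exactly on $\Lambda_f$. On the event that all links are good, the resulting $(M,I)$ is distributed as in the real experiment.

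*Computing $M$.* For a link $f=(s,s')$ we know $w_s+w_{s'}=\Delta_s+\Delta_{s'}$. We also know the left side of (2) on $\Lambda_f'$. We solve for $\rho_{s,f}+\rho_{s',f}$, evaluate (2) on all coordinates, and obtain $\beta_f$. So $M$ is known.

*Computing the answers.* All tests with a color set other than $A$ are positive, and $[A]$ is negative. The remaining tests of kind 3 are given by the $z_{uv}$. A remaining test of kind 4 is negative if and only if $p\in\Lambda_f$ and $\pi=y_{s,f}[p]$. The only missing information is $y_{s,f}$ on $\Lambda_f\setminus\Lambda_f'$, for one end $s$ of each link. This is at most $2d\cdot3r$ bits.

Try every value of these bits and run the decoder for $\tau$ steps. Whenever it returns one item of each color in $A$, compute a candidate for $x$ from the words of the slots $(i,1,1)$ and their offsets. Output the candidate if it is a clique.

With probability $0.69-o(1)$, the run with the correct bits returns $I$ and hence $x$. By the same union bound as in Lemma 2, $x$ is the only clique with probability $1-o(1)$. ∎

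The reduction knows all the random choices of the design, so Lemma 3 holds even for decoders that are told these choices.

**Proof of Theorem 2.** Separability is Lemma 2. Put $c=\gamma/100$, and choose $d^*$ so that $c\sqrt{d^*}$ exceeds the absolute constant in the exponent of $n^{O(1)}$ in Lemma 3. By (1),
$$6dr=O\!\left(t\ell/\sqrt{\log\ell}\right)=o(b^2)\qquad\text{and}\qquad n^{c\sqrt d}\le2^{7c\,t\ell}\le2^{49cb^2}.$$
For large $b$, a decoder with $\tau=O(n^{c\sqrt d})$ would therefore solve the partite clique problem in time $2^{\gamma b^2/2}$ with probability $0.68$. This contradicts Lemma 1. ∎

### 3.3 Exactly $d$ Defective Items

In Sebő's setting, hard designs exist with a number of tests that is within a constant factor of optimal.

**Theorem 3.** *Assume the Planted Clique Hypothesis, and fix $C>0$ and $0<\delta<1$. For every large enough $d$, there is an infinite family of symmetric designs with at most $3d\ln n$ tests such that:*

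1. *for each $I$ of size $d$, the matrix is $(I,d)$-separable with probability at least $1-\delta$;*
2. *no randomized decoder runs in time $O(n^C)$ and succeeds with probability $3/4$.*

*Proof.* We may assume that $C$ is large enough for the sampling below to take time $O(n^C)$. Fix a square $d_0\ge d^*$ with $c\sqrt{d_0}\ge C$, and put
$$\lambda=1/\lceil20/\delta\rceil,\qquad\pi_0=e^{-\lambda}\lambda^{d_0}/d_0!,\qquad R=\lceil4/\pi_0\rceil.$$
Let $\mathcal D$ be a $(d_0,\delta/(4R))$-separable design from Theorem 2, on $n_0$ items, and let $n=dn_0/\lambda$. For $d>R\lambda$, set aside $R$ disjoint blocks of $n_0$ items, and test each block with an independent copy of $\mathcal D$. Test the other items with $\lceil e(d+1)\ln(4n/\delta)\rceil$ tests, each containing every one of them independently with probability $1/(d+1)$. Then permute the columns randomly.

The blocks use $O(\log n)$ tests, with a constant that does not depend on $d$. So $m\le3d\ln n$ for large $d$ and $n$.

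As $n\to\infty$ and then $d\to\infty$, the numbers of defective items in the blocks tend to $R$ independent Poisson variables of mean $\lambda$. Such a variable equals $d_0$ with probability $\pi_0$ and exceeds $d_0$ with probability at most $\lambda\pi_0$. Since $4\le R\pi_0\le5$, for large $d$ and $n$:

- with probability at least $0.97$, some block has exactly $d_0$ defective items;
- with probability at least $1-\delta/2$, no block has more than $d_0$.

*Separability.* Consider an item outside the blocks. Each random test contains it and no other defective item with probability at least $1/(e(d+1))$. Except with probability $\delta/4$, every such item has a test of this kind. Then any $J$ with the answers of $I$ agrees with $I$ outside the blocks.

Except with a further probability $\delta/2+\delta/4$, every block $B$ has $|I\cap B|\le d_0$ and its matrix is $(I\cap B,d_0)$-separable. In each block, either $J\cap B=I\cap B$ or $|J\cap B|>d_0\ge|I\cap B|$. Hence $J=I$ or $|J|>d$.

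*Hardness.* Suppose we are given a matrix from $\mathcal D$ and the answers for a uniform set of size $d_0$. Sample the large design and a uniform set of size $d$. In the first block that has exactly $d_0$ defective items, if there is one, substitute the given matrix and answers. This does not change the distribution. A decoder as in the theorem would decode $\mathcal D$ in time $O(n_0^C)$ with probability at least $0.72$, contradicting Theorem 2. ∎

## 4 An Algorithm with Polynomial Decoding Time

In this section we show that Theorem 3 cannot be extended to $(d,\delta)$-separable designs, and that the bound of Theorem 2 cannot be more than quasi-polynomial.

Fix a symmetric $(d,\delta)$-separable design with $m$ tests, where $0<\delta<1/4$. By symmetry, the probabilities below may be computed for a uniform $I$ of the given size.

When $|I|=d$, call $i\in I$ *removable* if $M$ is $(I\setminus\{i\},d)$-disjunct. The first statement of the next lemma goes back to Kautz and Singleton [13]; see [3] for its randomized form.

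**Lemma 4.** *If $|I|<d$, every $(I,d)$-separable matrix is $(I,d)$-disjunct. If $|I|=d$, then with probability at least $1-2\delta$ more than half of the items of $I$ are removable.*

*Proof.* If $x\notin I$ survives, then $I$ and $I\cup\{x\}$ have the same answers. This proves the first statement. It follows that each item of a set of size $d$ is removable with probability at least $1-\delta$. Markov's inequality gives the second statement. ∎

### 4.1 The Algorithm

**Theorem 4.** *Let $L=\lceil\ln(1/\delta)\rceil$. For each $|I|\le d$, the algorithm in Figure 1 finds $I$ with probability at least $1-4\delta$. Its running time is $\mathrm{poly}(n,m,L)\cdot(52L)^{2m/d}$.*

*In particular, it runs in polynomial time when $\delta$ is constant and $m=O(d\log n)$.*

The algorithm guesses a defective item $i$ together with the set $P_i$ of tests in which $i$ is the only defective item. This gives the answers for $I\setminus\{i\}$.

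Let $\Gamma(x)$ be the set of tests that contain $x$. If test $j$ has $n_j$ items, put $\lambda_j=dn_j/n$ and $u_j=1/(L+\lambda_j)$. The guesses are ranked by the following probability distribution on the subsets $P$ of $\Gamma(x)$:
$$\mu_x(P)=\prod_{j\in P}u_j\Big/\prod_{j\in\Gamma(x)}(1+u_j).$$

> **Separable Decode**$(M,d,\delta,\text{answers})$
>
> 1. Let $X$ be the set of survivors. If $|X|\le d$, output $X$ and halt.
> 2. Let $Q=(52L)^{\lceil2m/d\rceil}$.
> 3. For each $x\in X$ and each $P\subseteq\Gamma(x)$ with $\mu_x(P)\ge1/Q$:
>    - Let $J=\{x\}\cup\{x'\in X:\Gamma(x')\cap P=\emptyset\}$.
>    - If $|J|\le d$ and $T(J,M)$ equals the answers, output $J$ and halt.

**Figure 1.** A decoder for every symmetric separable design.

Let $Z_j$ be the number of defective items in test $j$, and put
$$F_j=u_jZ_j+\mathbf 1[Z_j=1]\ln(L+\lambda_j).$$
The following is proved in the Appendix.

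**Lemma 5.** *For a fixed $M$ and a uniform $I$ of size $d$, we have $\mathbf E[e^{LF_j}]\le(19L)^L$.*

**Proof of Theorem 4.** For each $x$, at most $Q$ sets $P$ are tried. Since $u_j\le1$, they form a family closed under taking subsets, so they can be listed in polynomial time per set. This gives the running time.

Except with probability $\delta$, the matrix is $(I,d)$-separable. Any output has at most $d$ items and the correct answers, so it then equals $I$. If $|I|<d$, the algorithm halts in step 1 by Lemma 4. It remains to show that it produces an output when $|I|=d$.

Let $F=\frac1m\sum_jF_j$. By convexity and Lemma 5, $\mathbf E[e^{LF}]\le(19L)^L$. Hence
$$\Pr[F>\ln(52L)]\le(19/52)^L\le e^{-L}\le\delta.$$
Outside this event, $\ln(1+u)\le u$ gives
$$\sum_{i\in I}\ln\frac1{\mu_i(P_i)}\le\sum_jF_j\le m\ln(52L)\le\frac d2\ln Q.$$
So at least half of the $i\in I$ satisfy $\mu_i(P_i)\ge1/Q$. By Lemma 4, one of them is removable except with probability $2\delta$.

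The negative tests for $I\setminus\{i\}$ are those for $I$ together with $P_i$. For this $i$, the choice $x=i$ and $P=P_i$ therefore gives $J=I$. The failure probabilities add up to $4\delta$. ∎

### 4.2 Large $d$

When $d$ is large, separability already implies disjunctness. The reason is that small circuits of bounded depth have low average sensitivity [1].

We use the satisfiability coding lemma of Paturi, Pudlák and Zane [17]. A satisfying assignment is *$g$-isolated* if at least $g$ of its neighbors in the cube are not satisfying. The lemma says that a CNF on $N$ variables with clauses of size at most $W$ has at most $2^{N-g/W}$ such assignments.

**Theorem 5.** *Let $W=\lceil\log(12md^2/\delta)\rceil$. If $d\ge2W\log(6nd/\delta)$, then for each $|I|\le d$ the matrix is $(I,d)$-disjunct with probability at least $1-3\delta$.*

*In particular, for constant $\delta$, $m\le n$ and every $d$, the defective set can be found with probability at least $1-3\delta$ in time $n^{O(\log^2n)}$.*

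*Proof.* By Lemma 4 we may assume $|I|=d$. Choose a uniform set $S$ of $2d$ items, and then a uniform $I\subset S$ of size $d$. Fix $M$ and $S$. Every possible $I$ has probability $1/\binom{2d}{d}\le3d\cdot2^{-2d}$.

Call a test *wide* if it contains $w>W$ items of $S$. Such a test has exactly one defective item with probability at most $3d\,w2^{-w}\le6d^22^{-W}$. So, except with probability $\delta/2$, no wide test has exactly one defective item.

For each item $x$, let $\Phi_x$ be the CNF on the variables $S$ which says that all non-wide tests containing $x$ are positive. By the coding lemma and a union bound, the probability that $I$ is a $\lceil d/2\rceil$-isolated solution of some $\Phi_x$ is at most
$$3nd\,2^{-d/(2W)}\le\delta/2.$$

Suppose that neither exceptional event occurs and that some $x\notin I$ survives. Then $I$ satisfies $\Phi_x$. If $x$ does not survive for $I\setminus\{i\}$, some test containing $x$ has $i$ as its only defective item. This test is not wide, so $I\setminus\{i\}$ falsifies $\Phi_x$. That can happen for fewer than $d/2$ items $i$.

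For all other $i\in I$, the item $x$ still survives, so $i$ is not removable. By Lemma 4, this situation has probability at most $2\delta$. The first statement follows.

For the second statement, output the survivors if $d\ge2W\log(6nd/\delta)$. Otherwise $d=O(\log^2n)$, and we use exhaustive search. ∎

## 5 Open Problems

1. Can $\sqrt d$ in Theorem 2 be replaced by $d$? For unrestricted $d$, the best exponent of $n$ lies between $(\log n)^{1/2-o(1)}$ and $O(\log^2n)$. Determine it.

2. For $m=a\,d\log n$ tests and constant $\delta$, Theorem 4 gives the exponent $O(a)$, and Theorem 2 shows that the exponent must be unbounded in $a$. For a fixed $a$ and all large $d$, is near-linear time possible?

3. Give a reduction from a standard assumption to decoding the RID with exactly $d$ defective items and $(1+\epsilon)d\log n$ tests.

## References

1. R. Boppana. The average sensitivity of bounded-depth circuits. *Inf. Process. Lett.* 63, 1997.
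2. N. H. Bshouty, N. Diab, S. R. Kawar, R. J. Shahla. Non-adaptive randomized algorithm for group testing. arXiv:1708.02787.
3. N. H. Bshouty, G. Haddad, C. A. Haddad-Zaknoon. Bounds for the number of tests in non-adaptive randomized algorithms for group testing. arXiv:1911.01694.
4. C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *JCSS* 74, 2008.
5. A. Cohen, A. Cohen, O. Gurewitz. Secure group testing. *IEEE Trans. Inf. Forensics Secur.* 16, 2021.
6. A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, I. Zadik. Statistical and computational phase transitions in group testing. *COLT* 2022.
7. R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.* 14, 1943.
8. D.-Z. Du, F. K. Hwang. *Combinatorial Group Testing and Its Applications.* World Scientific, 2000.
9. J. Fan, H.-L. Fu, Y. Gu, Y. Miao, M. Shigeno. Strongly separable matrices for nonadaptive combinatorial group testing. arXiv:2010.02518.
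10. M. Fellows, D. Hermelin, F. Rosamond, S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theor. Comput. Sci.* 410, 2009.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
12. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.
13. W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10, 1964.
14. D. Kühnemann, A. Polak, A. Rosen. The planted orthogonal vectors problem. *ESA* 2025.
15. P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. arXiv:2011.05555.
16. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA* 2010.
17. R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *Chicago J. Theor. Comput. Sci.*, 1999.
18. E. Porat, A. Rothschild. Explicit nonadaptive combinatorial group testing schemes. *IEEE Trans. Inf. Theory* 57, 2011.
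19. A. Sebő. On two random search problems. *J. Statist. Plann. Inference* 11, 1985.
20. I. Vorobyev. Fast decoding of union-free codes. arXiv:2108.13359.
21. A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.* 54, 1975.

## Appendix

**Proof of Lemma 1.** Suppose such an algorithm exists. Given a graph on $N$ vertices, put $\kappa=\lceil N^\theta\rceil$ and $b=\lfloor\log(N/\kappa)\rfloor$. For large $N$ we have $k\ge5b\ge2.5\log N$.

In one *trial*, choose $k$ disjoint random ordered lists of $2^b$ vertices and run the algorithm on the edges between the lists. Do $7^k=N^{O(1)}$ independent trials, and accept if one of them finds a $k$-clique. The running time is $O(N^{\gamma\log N})$. With probability $1-o(1)$, the graph $G(N,1/2)$ has no $k$-clique and is rejected.

Now let a clique of size $\kappa$ be planted. Since $1/2<2^b\kappa/N\le1$, the probability that every list of a trial contains exactly one planted vertex is at least
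$$\left(\frac{2^b(\kappa-k)}N\right)^k\left(1-\frac\kappa{N-k2^b}\right)^{k2^b}\ge\left(\frac1{2e}-o(1)\right)^k\ge6^{-k}.$$
So this happens in some trial with probability $1-o(1)$. The event depends only on the lists and the planted set, and it is unaffected by reordering a list. The first such trial is therefore distributed exactly as the partite clique problem. We accept with probability at least $0.68-o(1)>2/3$, contradicting the hypothesis. ∎

**Proof of Lemma 5.** We drop the index $j$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [11, Theorem 4]. Hence, for all real $\sigma$,
$$\mathbf E[e^{\sigma Z}]\le\exp(\lambda(e^\sigma-1)).$$
For $\sigma=Lu\le1$ we have $e^\sigma-1\le2\sigma$ and $\lambda\sigma\le L$, so $\mathbf E[e^{LuZ}]\le e^{2L}$. For $\sigma=-\ln2$ we get $\Pr[Z=1]\le2e^{-\lambda/2}$. Also $L+\lambda\le2Le^{\lambda/(2L)}$. Therefore
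$$\mathbf E[e^{LF}]\le\mathbf E[e^{LuZ}]+e(L+\lambda)^L\Pr[Z=1]\le e^{2L}+2e(2L)^L\le(e^2+4eL)^L\le(19L)^L.\qquad∎$$
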